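# False ridges: the dual Newton strategy on infeasible quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual Newton strategy solves strictly convex quadratic programs (QPs) from dynamic optimization by maximizing a piecewise quadratic dual function. We ask in which direction its iterates escape when every stage problem is feasible but the QP is not. We consider Levenberg–Marquardt regularization with a constant parameter, an exact line search on $[0,1]$, and exact arithmetic. For every regularization parameter, the iterates stay within bounded distance of a ray. Its direction is one of finitely many certificates of infeasibility, and a projection of the gradient equals this certificate after finitely many iterations. However, the direction can be almost orthogonal to the ridge of the dual function, for an open set of starting points. Moreover, for one fixed box-constrained QP it is undecidable, given the starting point, whether the iterates take the direction of the ridge.

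**Keywords** Quadratic programming · Dual decomposition · Semismooth Newton method · Infeasibility detection · Undecidability

**Mathematics Subject Classification** 90C20 · 49M15 · 03D35

## 1 Introduction

Model predictive control requires the repeated solution of problems of the form

$$
\begin{aligned}
\min_z\ &\sum_{k=0}^N \Big(\tfrac12 z_k^\top H_kz_k+g_k^\top z_k\Big)\\
\text{s.t. }&E_{k+1}z_{k+1}=C_kz_k+c_k,&&k=0,\dots,N-1,\\
&z_k\in\mathcal Z_k,&&k=0,\dots,N.
\end{aligned}\tag{P}
$$

Here $z_k$ collects the $n_x$ states and $n_u$ controls of stage $k$, the matrix $E_k$ selects the states, $H_k\succ0$, and each $\mathcal Z_k$ is a nonempty, possibly unbounded polyhedron. A disturbance can make (P) infeasible, and a solver has to handle this case.

The dual Newton strategy of Frasch, Sager and Diehl [7], implemented in qpDUNES and based on [6, 12], dualizes the coupling constraints and applies a regularized semismooth Newton method. If (P) is infeasible, the dual function has a *ridge*: a ray along which its gradient is constant and points along the ray. This gradient is the smallest attainable residual of the coupling constraints. Theorem 16 of [7] states that the iterates converge to an infinite ray, which its proof identifies as a ridge, if the regularization parameter $\delta$ is large enough. Conjecture 17 there asserts convergence to an infinite ray for every $\delta>0$.

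For methods that iterate a nonexpansive map, the direction of escape is well understood. It is the minimal displacement vector, whatever the starting point [15]. If the map is also piecewise affine, every orbit stays within bounded distance of an invariant half-line [9]. Results of this type underlie infeasibility detection in splitting methods [1, 2, 16] and augmented Lagrangian methods [5]. The dual Newton map, in contrast, is discontinuous, so this theory does not apply.

In this paper we ask whether the dual Newton iterates have an asymptotic direction at all, and whether it must be that of the ridge. For the iteration specified in Sect. 2.2 we obtain three answers.

1. For every $\delta>0$, the iterates stay within bounded distance of an infinite ray, whose direction belongs to a finite list of infeasibility certificates (Theorem 6). This yields a finite infeasibility test that leaves the iteration unchanged (Corollary 7).
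2. The direction can be almost orthogonal to the ridge, already with three states (Theorem 8). The same example shows that "bounded distance" cannot be replaced by the conjectured convergence.
3. On one fixed QP, it is undecidable from the starting point which direction is taken (Theorem 10).

The first result rests on a theorem about paths whose velocity lies in the *affine* hull of almost active gradients. Its induction over the dimension is in the spirit of the perceptron cycling theorem [4], and its use of a function value divided by the radius recalls [11]. Cycling of undamped semismooth Newton methods is known [3]; in our examples, infeasibility makes the exact line search accept such steps. General piecewise affine maps can simulate Turing machines [10], and closed-loop stability of linear model predictive control is undecidable [13]. In Theorem 10 the simulation has to be performed by an ascent method on a single concave function.

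## 2 Method description

### 2.1 The dual function

We write the objective of (P) as $q(z)=\frac12z^\top Hz+g^\top z$ and the coupling constraints as $r(z):=\mathcal Cz+c=0$. We put $\mathcal Z:=\mathcal Z_0\times\dots\times\mathcal Z_N$. All norms are Euclidean. The dual function is

$$
f(\lambda):=\min_{z\in\mathcal Z}\ q(z)+\lambda^\top r(z),\qquad\lambda\in\mathbb R^{Nn_x}.
$$

Its minimizer $z(\lambda)$ satisfies

$$
\big(\nabla q(z(\lambda))+\mathcal C^\top\lambda\big)^\top(\zeta-z(\lambda))\ge0\qquad\forall\,\zeta\in\mathcal Z.\tag{1}
$$

We use the following standard facts, cf. [7, Sects. 2.2 and 3.3]. The map $z(\cdot)$ is continuous and piecewise affine, hence Lipschitz. The function $f$ is concave with gradient $\mathcal G(\lambda)=r(z(\lambda))$. Let $L>0$ be a Lipschitz constant of $\mathcal G$.

We describe $\mathcal Z$ by one-sided inequalities. For a set $\mathcal A$ of them, let the columns of $T_{\mathcal A}$ be a basis of the nullspace of their rows, and put

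$$
\mathcal M_{\mathcal A}:=\mathcal CT_{\mathcal A}\big(T_{\mathcal A}^\top HT_{\mathcal A}\big)^{-1}T_{\mathcal A}^\top\mathcal C^\top,
\qquad\text{so that}\quad
\operatorname{range}\mathcal M_{\mathcal A}=\operatorname{range}\mathcal CT_{\mathcal A}.
$$

The multipliers $\lambda$ for which exactly $\mathcal A$ is active at $z(\lambda)$ form a convex set. If it has interior points, we call its closure a *region*. The finitely many regions cover the dual space. On each of them, $f$ is quadratic with Hessian $-\mathcal M_{\mathcal A}$.

### 2.2 The iteration

Fix $\delta>0$. Given $\lambda^i$, choose any region containing it, with active set $\mathcal A_i$, and abbreviate $\mathcal M_i:=\mathcal M_{\mathcal A_i}$ and $\mathcal G_i:=\mathcal G(\lambda^i)$. Let $\tilde{\mathcal M}_i:=\mathcal M_i$ if this matrix is nonsingular, and $\tilde{\mathcal M}_i:=\mathcal M_i+\delta I$ otherwise. The iteration analyzed in [7, Sect. 5] is

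$$
\Delta^i:=\tilde{\mathcal M}_i^{-1}\mathcal G_i,\qquad
\alpha^i\in\operatorname*{arg\,max}_{0\le\alpha\le1}f(\lambda^i+\alpha\Delta^i),\qquad
\lambda^{i+1}:=\lambda^i+\alpha^i\Delta^i.\tag{2}
$$

We measure time by $t_i:=\delta^{-1}\sum_{j<i}\alpha^j$. Every step satisfies

$$
\delta\Delta^i\in\mathcal G_i+\operatorname{range}\mathcal M_i.\tag{3}
$$

Indeed, $\delta\Delta^i=\mathcal G_i-\mathcal M_i\Delta^i$ in a regularized step, and otherwise the range is the whole space.

### 2.3 Ridges and false ridges

From now on (P) is infeasible, i.e., the polyhedron $K:=r(\mathcal Z)$ does not contain $0$. Its point of minimal norm $v\ne0$ is the gradient along any ridge [7, Lemma 15].

Following [7], an *infinite ray* is a half-line inside one region whose direction is an ascent direction and lies in the nullspace of the region's Hessian.

**Definition 1** A vector $w\ne0$ is an *escape vector* if

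$$
\min_{y\in K}w^\top y=\|w\|^2
$$

and $w$ lies in the affine hull of the face $F_w:=\{y\in K\mid w^\top y=\|w\|^2\}$.

Every escape vector certifies that $0\notin K$. It is the point of minimal norm of $\operatorname{aff}F_w$, so there are only finitely many. By the optimality condition for projection onto $K$, the vector $v$ is an escape vector, and it is the only one that belongs to $K$. We call a ray in the direction of any other escape vector a *false ridge*.

**Lemma 1** *There are $\alpha_0,\mu,\bar\mu>0$ such that, for all $i$,*

$$
\alpha^i\ge\alpha_0,\qquad
f(\lambda^{i+1})-f(\lambda^i)\ge\tfrac12\alpha_0\mu\|\Delta^i\|^2,\qquad
\|\mathcal G_i\|/\bar\mu\le\|\Delta^i\|\le\|\mathcal G_i\|/\mu.
$$

*In particular, $t_i\to\infty$ and $f(\lambda^i)\to\infty$.*

*Proof* The finitely many matrices $\tilde{\mathcal M}_i$ have their eigenvalues in some interval $[\mu,\bar\mu]$ with $\mu>0$. This gives the bounds on $\|\Delta^i\|$, and also

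$$
\mathcal G(\lambda^i+\alpha\Delta^i)^\top\Delta^i\ge(\mu-\alpha L)\|\Delta^i\|^2.
$$

Since $\|\mathcal G_i\|\ge\|v\|>0$, the right-hand side is positive for $\alpha<\alpha_0:=\min(1,\mu/L)$. Thus $\alpha^i\ge\alpha_0$, and integration over $[0,\alpha_0]$ gives the increase in $f$. □

## 3 Paths driven by almost active gradients

This section does not refer to (P). Let $Y$ be a nonempty finite subset of a Euclidean space $X$. For $R\ge0$ put

$$
h_Y(\lambda):=\min_{y\in Y}y^\top\lambda,\qquad
Y_R(\lambda):=\{y\in Y\mid y^\top\lambda\le h_Y(\lambda)+R\}.
$$

Comparison with a minimizer at $\bar\lambda$ shows that

$$
Y_R(\lambda)\subseteq Y_{R+\rho\operatorname{diam}Y}(\bar\lambda)
\qquad\text{if }\|\lambda-\bar\lambda\|\le\rho.\tag{4}
$$

**Definition 2** A continuous path $\lambda(t)$ in $X$, with finitely many affine pieces on each bounded interval, is *$(Y,R)$-admissible* if $\dot\lambda(t)\in\operatorname{aff}Y_R(\lambda(t))$ except at its breakpoints.

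With the convex hull and $R=0$, this would describe the gradient flow of $h_Y$. The affine hull allows arbitrary motion across the kinks of $h_Y$, including descent. We first separate this motion from the motion along the kinks.

**Lemma 2** (Splitting) *Let $\lambda(t)$ be $(Y,R)$-admissible, with $Y_R(\lambda(t))\subseteq S\subseteq Y$ for all $t$. Let $w_S$ be the point of minimal norm of $\operatorname{aff}S$, and let $\Pi$ be the orthogonal projection onto the subspace $\operatorname{aff}S-w_S$. Put $b:=\Pi\lambda$ and $a:=\lambda-b$. Then $\dot a=w_S$, the path $b$ is $(\Pi S,R)$-admissible in that subspace, and along the path*

$$
h_Y(\lambda)=w_S^\top a+h_{\Pi S}(b).
$$

*Proof* Each $y\in\operatorname{aff}S$ has the orthogonal decomposition $y=w_S+\Pi y$. This gives $\dot a=w_S$ and $y^\top\lambda=w_S^\top a+(\Pi y)^\top b$. All minimizers defining $h_Y(\lambda)$ lie in $S$, so the formula for $h_Y$ follows. So does $\Pi Y_R(\lambda)=(\Pi S)_R(b)$, which gives admissibility of $b$. □

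Next we show that a path cannot travel far without ascending.

**Lemma 3** *There are $\gamma>0$ and $C$, depending only on $X$, $Y$ and $R$, such that every $(Y,R)$-admissible path satisfies*

$$
h_Y(\lambda(t))-h_Y(\lambda(s))\ge\gamma\|\lambda(t)-\lambda(s)\|-C
\qquad\forall\,s\le t.\tag{5}
$$

*Proof* We use induction on $\dim X$, the case $\dim X=0$ being trivial. Call a nonempty set $S\subseteq Y$ *thin* if $\operatorname{aff}S\ne X$.

Suppose first that all sets $Y_R(\lambda(\cdot))$ on $[s,t]$ lie in one thin set $S$. In the notation of Lemma 2, the term $w_S^\top a$ increases by $\|w_S\|\,\|a(t)-a(s)\|$, and $a$ is constant if $w_S=0$. The induction hypothesis applies to $b$. Hence (5) holds for such paths, with constants $\gamma_1,C_1>0$ common to the finitely many thin sets.

Put $\rho:=2C_1/\gamma_1$ and $R':=R+\rho\operatorname{diam}Y$. If $Y_{R'}(\bar\lambda)$ is not thin, the differences of its elements span $X$, and their inner products with $\bar\lambda$ are bounded by $R'$ in absolute value. This bounds $\|\bar\lambda\|$. Thus there is $\beta>0$ such that $Y_{R'}(\bar\lambda)$ is thin whenever $\|\bar\lambda\|\ge\beta$.

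Now suppose that $\|\lambda(\cdot)\|\ge\beta$ on $[s,t]$. Starting from $s$, cut the path each time it first reaches distance $\rho$ from the previous cut point. By (4), the first case applies to each of the finitely many pieces. On a complete piece, $h_Y$ gains at least $\gamma_1\rho-C_1=\gamma_1\rho/2$. Summing over all pieces gives (5) with constants $\gamma_1/2$ and $C_1$.

Finally, if the path meets the ball $\|\lambda\|\le\beta$, apply this estimate before the first visit and after the last one. Between these two visits, the net displacement is at most $2\beta$, and the net change of $h_Y$ is at least $-2\beta\max_{y\in Y}\|y\|$. Enlarging $C$ completes the proof. □

**Theorem 4** *For every $(Y,R)$-admissible path on $[0,\infty)$, there is $w\in X$ such that $\lambda(t)-tw$ is bounded.*

*Proof* We again use induction on $\dim X$. For a bounded path, and in particular for $\dim X=0$, take $w=0$. Assume that the path is unbounded. Applying (5) on $[0,s]$ and on $[s,t]$ gives a constant $C'$ with

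$$
\|\lambda(s)\|\le C'(1+\|\lambda(t)\|)\qquad\forall\,s\le t.\tag{6}
$$

Hence $\|\lambda(t)\|\to\infty$. Let $\Omega$ be the compact set of limit points of $u(t):=\lambda(t)/\|\lambda(t)\|$ as $t\to\infty$. Choose $e\in\Omega$ maximizing $h_Y$ on $\Omega$. We claim that $u(t)\to e$.

Put $S:=Y_0(e)$ and use the notation of Lemma 2. Since $y^\top e=h_Y(e)$ on $\operatorname{aff}S$, the set $S$ is thin, $\Pi e=0$, and $w_S^\top e=h_Y(e)$. Let $\gamma_S$ be the constant $\gamma$ of Lemma 3 for $(\Pi S,R)$. For every sufficiently small $\varepsilon\in(0,1)$, we have $\varepsilon\|w_S\|<\gamma_S$ and

$$
Y_R(\lambda(t))\subseteq S
\quad\text{whenever $t$ is large and }\|u(t)-e\|\le\varepsilon.\tag{7}
$$

If the claim fails, then for one such $\varepsilon$ there are times $s_k<s_k'$, tending to infinity, with

$$
u(s_k)\to e,\qquad
\|u(\cdot)-e\|\le\varepsilon\ \text{ on }[s_k,s_k'],\qquad
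u(s_k')\to e'\in\Omega,\qquad
\|e'-e\|=\varepsilon.
$$

Write $b':=\Pi e'$ and $a':=e'-b'$. Then $\|b'\|\le\varepsilon<1$, so $\hat a:=a'/\|a'\|$ is defined. By (7), Lemma 2 applies on $[s_k,s_k']$.

Apply Lemma 3 to $b$ on this interval and divide by $\|\lambda(s_k')\|$. By (6) and $\Pi e=0$, we have $b(s_k)/\|\lambda(s_k')\|\to0$. In the limit,

$$
h_{\Pi S}(b')\ge\gamma_S\|b'\|.
$$

The other component satisfies $a(s_k')=a(s_k)+(s_k'-s_k)w_S$. The directions of $a(s_k)$ and $a(s_k')$ tend to $e$ and $\hat a$. If $w_S=0$, then $\hat a=e$. Otherwise, $a(s_k')$ lies in the cone spanned by $a(s_k)$ and $w_S$, so in the limit

$$
\angle(e,\hat a)+\angle(\hat a,w_S)=\angle(e,w_S).
$$

In both cases $w_S^\top\hat a\ge w_S^\top e=h_Y(e)$, with equality only if $\hat a=e$.

Since $1-\|a'\|\le\|b'\|^2\le\varepsilon\|b'\|$, we obtain

$$
h_Y(e')=w_S^\top a'+h_{\Pi S}(b')
\ge w_S^\top\hat a+\big(\gamma_S-\varepsilon\|w_S\|\big)\|b'\|.
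$$

This exceeds $h_Y(e)$ if $b'\ne0$. It also does so if $b'=0$, because then $\hat a=e'\ne e$. Both cases contradict the choice of $e$, and the claim follows.

By (7), Lemma 2 now applies to a tail of the path. On this tail, $a$ is affine in $t$, and the induction hypothesis applies to $b$. □

## 4 Asymptotic behavior of the algorithm

### 4.1 Boundedness of the stage solutions

To apply Theorem 4, we have to replace $K$ by a finite set. The following lemma allows this even if $\mathcal Z$ is unbounded.

**Lemma 5** *The sequences $z(\lambda^i)$, $\mathcal G_i$ and $\Delta^i$ are bounded.*

*Proof* Write $\mathcal Z$ as the sum of a polytope $\mathcal Z^b\subseteq\mathcal Z$ and a cone. The function $h^b(\lambda):=\min_{\zeta\in\mathcal Z^b}\lambda^\top r(\zeta)$ has a Lipschitz constant $L_b$. Put $V:=h^b-f$.

For $z=z(\lambda)$ and $\zeta\in\mathcal Z^b$, inequality (1) gives

$$
\lambda^\top r(\zeta)-f(\lambda)
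\ge\nabla q(z)^\top(z-\zeta)-q(z)
=\tfrac12z^\top Hz-\nabla q(z)^\top\zeta.
$$

If $z=\zeta+d$ with $d$ in the cone, then $z\pm d\in\mathcal Z$, so equality holds for this $\zeta$. Therefore

$$
\big|V(\lambda)-\tfrac12z^\top Hz\big|\le C(1+\|z\|)\tag{8}
$$

with a constant $C$ independent of $\lambda$.

The point $z(\lambda)$ minimizes $q$ on $\{\zeta\in\mathcal Z\mid r(\zeta)=\mathcal G(\lambda)\}$. By Hoffman's error bound [8], this nonempty polyhedron contains a point of norm $O(1+\|\mathcal G(\lambda)\|)$. A bound on $\|\Delta^i\|$ therefore implies bounds on $\|\mathcal G_i\|$, $\|z(\lambda^i)\|$ and $V(\lambda^i)$.

By Lemma 1,

$$
V(\lambda^{i+1})-V(\lambda^i)\le L_b\|\Delta^i\|-\tfrac12\alpha_0\mu\|\Delta^i\|^2.
$$

The right-hand side is bounded above. By the preceding paragraph, it is negative whenever $V(\lambda^i)$ exceeds a fixed threshold. Hence $V(\lambda^i)$ is bounded above, and (8) bounds $z(\lambda^i)$. The other two bounds follow. □

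### 4.2 Escape along a ray

**Theorem 6** *Let all $\mathcal Z_k$ be nonempty and let (P) be infeasible. For every $\delta>0$ and every run of (2), there is an escape vector $w$ with*

$$
\lambda^i=t_iw+O(1),\qquad f(\lambda^i)=t_i\|w\|^2+O(1).
$$

*A tail of $\{sw\mid s\ge0\}$ is an infinite ray.*

*Proof* By Lemma 5, there is a polytope $\mathcal Z'\subseteq\mathcal Z$ that contains $z(\lambda)$ for every $\lambda$ within distance $1$ of an iterate. Let $Y\subseteq K$ be the image of its vertex set under $r$.

For such a $\lambda$, the point $z(\lambda)$ minimizes the linear function of $\zeta$ in (1) over $\mathcal Z'$. It is therefore a convex combination of minimizing vertices. Each of them minimizes $\lambda^\top r(\cdot)$ over $\mathcal Z'$ up to the error $R_0:=\operatorname{diam}\mathcal Z'\cdot\max_{\mathcal Z'}\|\nabla q\|$. Thus

$$
\mathcal G(\lambda)\in\operatorname{conv}Y_{R_0}(\lambda).\tag{9}
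$$

The region chosen at $\lambda^i$ meets the unit ball around $\lambda^i$ in a set with interior points. The image of this set under $\mathcal G$ has affine hull $\mathcal G_i+\operatorname{range}\mathcal M_i$. With $R_1:=R_0+\operatorname{diam}Y$, relations (3), (4) and (9) give

$$
\delta\Delta^i\in\mathcal G_i+\operatorname{range}\mathcal M_i
\subseteq\operatorname{aff}Y_{R_1}(\lambda^i).\tag{10}
$$

Interpolate linearly between the points $\lambda(t_i):=\lambda^i$. This path has velocities $\delta\Delta^i$. By (4) and (10), it is $(Y,R)$-admissible for $R:=R_1+\sup_i\|\Delta^i\|\operatorname{diam}Y$. Theorem 4 yields $\lambda^i=t_iw+O(1)$ for some $w$.

It follows that $Y_{R_1}(\lambda^i)\subseteq Y_0(w)$ for large $i$. Since $w$ is a limit of averages of the velocities, (10) gives $w\in\operatorname{aff}Y_0(w)$, and hence $h_Y(w)=\|w\|^2$. As $z(\lambda^i)\in\mathcal Z'$ and $q$ is bounded on $\mathcal Z'$,

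$$
f(\lambda^i)=h_Y(\lambda^i)+O(1)=t_i\|w\|^2+O(1).
$$

Lemma 1 now shows that $w\ne0$.

For any $z\in\mathcal Z$, divide $f(\lambda^i)\le q(z)+(\lambda^i)^\top r(z)$ by $t_i$. In the limit, $w^\top r(z)\ge\|w\|^2$. Equality is attained on $Y_0(w)\subseteq K$, so $w$ is an escape vector.

Finally, a tail of $\{sw\}$ lies in one region, because the regions are convex and finite in number. The gradient is bounded within any fixed distance of the iterates, so $f(t_iw)=t_i\|w\|^2+O(1)$. The quadratic function $f(sw)$ on that tail must therefore be affine with slope $\|w\|^2>0$. Since the region's Hessian is semidefinite, it annihilates $w$. □

*Remark 1* The line search enters only through Lemma 1. Theorem 6 thus holds for any step sizes in $(0,1]$ that satisfy the estimates of that lemma.

### 4.3 Infeasibility handling

The test proposed in [7] waits for the gradient to lie in the nullspace of the current Newton matrix. We will see that this may never happen. It suffices instead to consider the constraints that remain active over many iterations.

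**Corollary 7** *In the setting of Theorem 6, let $\bar{\mathcal A}_i:=\bigcap_{j=i}^{2i}\mathcal A_j$. Let $w_i$ be the orthogonal projection of $\mathcal G_{2i}$ onto $\ker\mathcal M_{\bar{\mathcal A}_i}$. Then $w_i=w$ for all sufficiently large $i$.*

*Proof* Let $U_i$ be the image under $r$ of the affine space on which the constraints in $\bar{\mathcal A}_i$ hold with equality. Then $U_i=\mathcal G_{2i}+\operatorname{range}\mathcal M_{\bar{\mathcal A}_i}$, and $w_i$ is its point of minimal norm.

For $i\le j\le2i$, the space $U_i$ contains $\mathcal G_j+\operatorname{range}\mathcal M_j$. By (3), it contains the average velocity

$$
\frac{\lambda^{2i}-\lambda^i}{t_{2i}-t_i}=w+O(1/i).
$$

Only finitely many spaces $U_i$ occur, so $w\in U_i$ for large $i$.

Now consider the face $\mathcal Z_w:=\{z\in\mathcal Z\mid w^\top r(z)=\|w\|^2\}$. By (9), we have $z(\lambda)\in\mathcal Z_w$ whenever $j$ is large and $\|\lambda-\lambda^j\|\le1$. Hence $\mathcal A_j$ contains every constraint that is active on all of $\mathcal Z_w$. For large $i$, this gives

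$$
U_i\subseteq r(\operatorname{aff}\mathcal Z_w)\subseteq\{y\mid w^\top y=\|w\|^2\}.
$$

The point of minimal norm of this hyperplane is $w$, so $w_i=w$. □

The matrix $\mathcal M_{\bar{\mathcal A}_i}$ is block tridiagonal, like every Newton matrix. For $i=1,2,4,\dots$ one can compute $w_i$ and check whether

$$
\min_{z\in\mathcal Z}w_i^\top r(z)>0.
$$

This check separates into $N+1$ stage linear programs. It never succeeds on a feasible problem. On an infeasible one it eventually succeeds, for every $\delta>0$. Unlike a threshold on $f(\lambda^i)$, it needs no upper bound on the optimal cost.

## 5 Escape along false ridges

Our examples have $N=1$ and the form

$$
\begin{aligned}
\min\ &\tfrac12\|x_0\|^2+\tfrac12\|x_1\|^2+\sum_j\omega_j\big(\tfrac12u_j^2+b_ju_j\big)\\
\text{s.t. }&x_1=x_0+Bu+c,\qquad x_0=x_1=0,\qquad\underline u\le u\le\overline u,
\end{aligned}\tag{11}
$$

where $\omega_j>0$, and the states are fixed by their stage bounds. These problems have diagonal Hessians and simple bounds. Multiplying $\omega$, $B$, $c$ and $\delta$ by a common positive factor leaves the iterates unchanged. It therefore suffices to construct each example for one value of $\delta$.

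### 5.1 An example with three states

**Theorem 8** *For every $\delta>0$ and $\theta<\pi/2$, there is an infeasible problem (11) with $n_x=n_u=3$ and the following property. For a nonempty open set of starting points, the escape vector satisfies $\angle(w,v)>\theta$, and the iterates converge to no ray.*

*Proof* Let $\delta=1$, $\kappa>0$, $\omega=(6,1,1)$ and $b=0$. Take $u_1\in[-\frac12,\frac12]$, $u_2,u_3\in[0,2]$, and

$$
B=\begin{bmatrix}-6&-1&1\\0&\kappa&\kappa\\0&0&0\end{bmatrix},\qquad
c=\begin{bmatrix}0\\\kappa\\3\end{bmatrix}.
$$

Then $v=c$. The optimal controls are obtained by clipping $(\lambda_1,\ \lambda_1-\kappa\lambda_2,\ -\lambda_1-\kappa\lambda_2)$ to the bounds.

At $\lambda=(1,0,\tau)$ we have $u=(\frac12,1,0)$. Hence $\mathcal G=(-4,2\kappa,3)$ and $\mathcal M=aa^\top$ with $a=(-1,\kappa,0)$. The solution of $(\mathcal M+I)\Delta=\mathcal G$ is $\Delta=(-2,0,3)$. Since

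$$
\mathcal G(\lambda+\Delta)^\top\Delta=(4,2\kappa,3)\,(-2,0,3)^\top=1>0,
$$

the line search returns $\alpha=1$. By symmetry in $\lambda_1$, the run from $(1,0,0)$ is

$$
\lambda^i=\big((-1)^i,\,0,\,3i\big).
$$

Thus $w=(0,0,3)$ and $\tan\angle(w,v)=\kappa/3$, which can be made arbitrarily large.

These iterates lie in the interiors of their regions, and $\mathcal G$ does not depend on $\lambda_3$. On balls of a common radius $\varepsilon<\frac12$ around them, the iteration therefore takes full steps and is affine with linear part $(\mathcal M+I)^{-1}$. This matrix has norm $1$. Every run that starts within $\varepsilon$ of $\lambda^0$ thus stays within $\varepsilon$ of $\lambda^i$. It has the same escape vector, and its first coordinate keeps oscillating. □

In particular, Conjecture 17 of [7] does not hold as stated.

*Remark 2* The dimension is minimal, because escape along a false ridge requires $\dim F_w\ge2$. If $F_w$ is a point, then $w\in K$. Suppose that $F_w$ is one-dimensional and $w\notin F_w$. Choose a unit vector $d$ parallel to $F_w$ with $\min_{y\in F_w}d^\top y>0$. By (10), eventually $\mathcal G_i\in F_w$ and $\mathcal M_i$ is a multiple of $dd^\top$. Then $d^\top\Delta^i$ is bounded below by a positive constant. This contradicts Theorem 6, since $d^\top w=0$.

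### 5.2 Simulation of a counter machine

Let

$$
\eta(s):=\max_{0\le u\le1}\big(su-\tfrac12u^2\big)=
\begin{cases}0,&s\le0,\\ s^2/2,&0\le s\le1,\\ s-\frac12,&s\ge1.\end{cases}
$$

If $B$ has columns $-\omega_ja_j$ and all controls lie in $[0,1]$, the dual function of (11) is

$$
f(\lambda)=c^\top\lambda-\sum_j\omega_j\,\eta(a_j^\top\lambda-b_j).\tag{12}
$$

We build a function of this form that executes a program. The program has instructions $1,\dots,m$, where $m$ means "halt". Each instruction $j<m$ has a vector $\ell_j\in\mathbb Z^4$ with $\|\ell_j\|<4$ and two successors $j^+,j^-$, where $j,j^+,j^-$ are distinct.

Write $\lambda=(p,\xi,\tau)\in\mathbb R^m\times\mathbb R^4\times\mathbb R$. The component $p$ will hold the current instruction, and $\xi$ will hold the memory. Let $e_j$ be the unit vectors and $\mathbf 1$ the all-ones vector of $\mathbb R^m$. For $\sigma\in\{+,-\}$ put

$$
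n_j^\sigma:=5e_j+3e_{j^\sigma}+e_{j^{-\sigma}}+\mathbf 1,\qquad
\nu_j^\sigma(p):=(n_j^\sigma)^\top(p-e_j).
$$

Define

$$
\begin{aligned}
\varphi_j&:=6\,\eta(3p_j-1)+\sum_{\sigma=\pm}\Big[\eta\big(\sigma\ell_j^\top\xi+\nu_j^\sigma\big)+\eta\big(\sigma\ell_j^\top\xi-\nu_j^\sigma\big)+\nu_j^\sigma\Big],\\
\varphi&:=2\cdot\mathbf 1^\top p-16\tau+\sum_{j<m}\varphi_j.
\end{aligned}
$$

Up to an additive constant, $-\varphi$ has the form (12) with integer data. The corresponding QP is infeasible, because its last coupling constraint reads $0=16$. All of its Newton matrices are singular.

**Lemma 9** *Let $\delta=8$ and $\|\xi\|\le\frac14$.*

(i) *If $j<m$ and $\ell_j^\top\xi\ne0$ has sign $\sigma$, then (2) takes a full step from $(e_j,\xi,\tau)$ to*

$$
\Big(e_{j^\sigma},\ \big(I+\tfrac14\ell_j\ell_j^\top\big)^{-1}\xi,\ \tau+2\Big).
$$

(ii) *From $(e_m,\xi,\tau)$, the iterates move along a ridge with gradient $v=(-2\cdot\mathbf 1,0,16)$.*

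*Proof* We have $|\ell_j^\top\xi|<1$ for all $j$. At $p=e_k-s\mathbf 1$ with $k\ne j$ and $s\ge0$, we have $p_j\le0$ and $\nu_j^\pm\le-2$. Near such a point, the first term of $\varphi_j$ vanishes and each bracket equals $\sigma\ell_j^\top\xi-\frac12$. Hence $\varphi_j$ is locally constant there.

For $k=m$ this applies to all $\varphi_j$. Thus $\mathcal M=0$ and $\mathcal G=(-2\cdot\mathbf 1,0,16)$ along the whole half-line in direction $\mathcal G$. This half-line is a ridge, which proves (ii).

In the situation of (i), only $\varphi_j$ is not locally constant. Near the given point,

$$
\varphi_j=18p_j-9+(\ell_j^\top\xi)^2+(\nu_j^\sigma)^2+\nu_j^++\nu_j^-.
$$

At that point we therefore have

$$
\begin{aligned}
\nabla\varphi&=\big(28e_j+4e_{j^+}+4e_{j^-}+4\cdot\mathbf 1,\ \ 2\ell_j\ell_j^\top\xi,\ \ -16\big),\\
\mathcal M&=\operatorname{diag}\big(2n_j^\sigma(n_j^\sigma)^\top,\ 2\ell_j\ell_j^\top,\ 0\big).
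\end{aligned}\tag{13}
$$

For $d:=e_{j^\sigma}-e_j$ we have $(n_j^\sigma)^\top d=-2$, so

$$
\big(2n_j^\sigma(n_j^\sigma)^\top+8I\big)d=-4n_j^\sigma+8d=-\nabla_p\varphi.
$$

Thus $\Delta_p=d$. The other blocks of $(\mathcal M+8I)\Delta=-\nabla\varphi$ give $\xi+\Delta_\xi=(I+\frac14\ell_j\ell_j^\top)^{-1}\xi$ and $\Delta_\tau=2$. In particular, $\|\xi+\Delta_\xi\|$ and $\|\Delta_\xi\|$ are at most $\frac14$.

It remains to check the line search. The gradient at the new point is given by (ii) if $j^\sigma=m$. Otherwise it is given by (13) for the instruction $j^\sigma$; by continuity, that gradient formula needs no sign condition. In both cases,

$$
\nabla\varphi(\lambda+\Delta)^\top\Delta\le28+8\cdot\tfrac14-32<0.
$$

Hence $\alpha=1$ is the unique maximizer. □

The memory $\xi$ can only shrink. We therefore store each counter in the ratio of two of its entries.

**Theorem 10** *For every rational $\delta>0$, there are one infeasible problem (11) with rational data and a computable sequence of rational starting points $\lambda^0(n)$, $n\in\mathbb N$, such that each of these runs of (2) has exactly one of the following properties.*

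(a) *It reaches a ridge after finitely many iterations and remains on it.*

(b) *It escapes along a false ridge, converges to no ray, and has $\mathcal M_i\mathcal G_i\ne0$ for all $i$.*

*It is undecidable, given $n$, which property holds. Moreover, $\sup_i\|\lambda^i-t_iw\|$ is not bounded by any computable function of $n$.*

*Proof* By Minsky [14, Chap. 14], there is a fixed two-counter machine for which halting from the counter values $(n,0)$ is undecidable. Its instructions are increments, zero tests, and decrements of counters that are known to be positive.

We represent the counters as $\log_2(\xi_1/\xi_2)$ and $\log_2(\xi_3/\xi_4)$, with $\xi>0$. The first counter is handled as follows, and the second analogously.

- An increment uses $\ell=(0,2,0,0)$, which halves $\xi_2$. A decrement uses $\ell=(2,0,0,0)$, which halves $\xi_1$. Both have $\ell^\top\xi>0$.
- A zero test uses $\ell=(2,-3,0,0)$. The value $\ell^\top\xi$ is negative if the counter is zero, and positive otherwise.
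- Each branch of a test leads to its own auxiliary instruction with $\hat\ell=(3,2,0,0)$. The vectors $\ell$ and $\hat\ell$ are orthogonal and have squared norm $13$. Hence the test preserves $\hat\ell^\top\xi>0$, and the two steps together multiply $(\xi_1,\xi_2)$ by $4/17$. This restores the ratio.

By duplicating instructions we may assume that $m\ge3$ and that no instruction is its own successor. Unused successors $j^-$ are chosen so that $j,j^+,j^-$ are distinct.

Let $1$ be the initial instruction, take $\delta=8$, and put

$$
\lambda^0(n):=\big(e_1,\ \tfrac18(1,2^{-n},1,1),\ 0\big).
$$

By Lemma 9(i), the iterates simulate the machine. If it halts, Lemma 9(ii) gives (a).

If it does not halt, $p^i$ moves to a different unit vector in every iteration, $\xi^i$ is bounded, $\tau^i=2i$, and $t_i=i/8$. Thus $w=(0,0,16)\ne v$, and the iterates converge to no ray. Moreover, $(n_j^\sigma)^\top\nabla_p\varphi>0$ in (13), so $\mathcal M_i\mathcal G_i\ne0$. This gives (b), and undecidability follows.

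Finally, if the machine halts at iteration $i$, then $w=v$, and the $p$-component of $\lambda^i-t_iw$ is $e_m+\frac i4\mathbf 1$. A computable bound on its norm would bound the halting time and decide the halting problem. □

*Remark 3* Theorem 10 shows that the constant in Theorem 6 cannot be made effective. It is consistent with Corollary 7: one can recognize that $w_i$ certifies infeasibility, but not that the sequence $w_i$ has reached its final value.

## 6 Conclusions and outlook

On an infeasible QP with feasible stage problems, iteration (2) follows a ray up to a bounded error, for every regularization parameter. The direction of this ray certifies infeasibility. It need not be the least attainable residual, and no algorithm can always predict whether it will be.

These results concern exact arithmetic and regularization by a multiple of the identity. The simulation in Theorem 10 needs unbounded precision, whereas the false ridge in Theorem 8 persists under perturbations of the starting point. The "on-the-fly" regularization of [7], which modifies individual pivots, need not satisfy (3). Whether its iterates always have an asymptotic direction remains open.
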